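# On the Convergence Threshold of the Higher-Order Perceptron

Claude

*Autonomous unpublished manuscript*

## Abstract

The Higher-order Perceptron of Brotto, Gentile and Vitale applies a rank-one contraction of strength $c/k$ on its $k$-th mistake. Its known mistake bound refers to a sequence that the algorithm itself has transformed, and does not say whether it converges on separable data. We show that there is a sharp threshold at $c=1/2$. Below it, a margin $\gamma$ guarantees $O(\gamma^{-2})$ mistakes, and a hinge-loss bound holds on the original sequence. Above it, the algorithm can err forever on data in $\mathbb R^3$ with a positive margin. At the threshold, the worst-case number of mistakes in each dimension $n\ge3$ is
$$\gamma^{-2}\exp\Big((1+o(1))\sqrt{\tfrac{\pi(n-2)}{2(n-1)}\ln\tfrac1\gamma}\Big).$$

## 1 Introduction and preliminaries

The Perceptron makes at most $\gamma^{-2}$ mistakes on unit vectors separable with margin $\gamma$ [4]. Second-order variants precondition it with an inverse correlation matrix [2], and can be analyzed as mirror descent with changing regularizers [5]. The Higher-order Perceptron [1] uses a product of rank-one contractions instead, in a way reminiscent of space dilation [6] and of the rescaled Perceptron [3].

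Theorem 1 of [1] bounds the mistakes of this algorithm by the hinge loss on a transformed sequence. A heuristic argument there suggests that the transformation improves the margin. The recommended contraction strengths are $\rho_k=c/k$ with $c\in(0,1)$, and the experiments include $c=0.2,0.4,0.6,0.8$. We ask: *for which $c$ does a margin on the original data make the algorithm converge, and after how many mistakes?*

We know of no earlier treatment of this question. The inequalities of [1], combined with a bound on the least singular value, give $O(\gamma^{-2/(1-2c)})$ mistakes for $c<1/2$ (see Section 2). This is $O(\gamma^{-10})$ at $c=0.4$, and says nothing for $c\ge1/2$.

Let $M_n(c,\gamma)$ be the supremum of the number of mistakes over sequences in $\mathbb R^n$ with margin $\gamma$, and let $M_\infty=\sup_nM_n$. Set $\kappa_n=(n-2)/(n-1)$ and $\kappa_\infty=1$. We prove that for each $3\le n\le\infty$, as $\gamma\to0$,
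$$
M_n(c,\gamma)=\begin{cases}
O(\gamma^{-2})&\text{if }0<c<1/2,\\[2pt]
\gamma^{-2}\exp\big((1+o(1))\sqrt{(\pi\kappa_n/2)\ln(1/\gamma)}\big)&\text{if }c=1/2,\\[2pt]
\infty&\text{if }1/2<c<1.
\end{cases}\tag{1}
$$
The first line has the best order possible for a dimension-free bound, as $\lfloor\gamma^{-2}\rfloor$ orthonormal instances show. Its best constant grows as $\exp(\Theta(1/\sqrt{1-2c}))$ when $c\uparrow1/2$. Section 3 contains the upper bounds and Section 4 the lower bounds.

**Learning protocol and notation.** On trial $t$ the learner sees a unit vector $x_t\in\mathbb R^n$, predicts a sign, and receives the label $y_t\in\{-1,1\}$. If its $k$-th mistake occurs on trial $t$, we put $z_k=y_tx_t$. The state after $k$ mistakes, including the weight vector $w_k$, depends only on $z_1,\dots,z_k$.

A *run* is a sequence of unit vectors with $w_{k-1}^\top z_k\le0$ for all $k$. The mistakes on any sequence form a run. Conversely, given a run, the algorithm errs on every example $(yz_k,y)$, where $y=-\mathrm{SGN}(0)$.

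For a unit vector $u$, the hinge loss of a run is $D=\sum_k\max\{0,\gamma-u^\top z_k\}$. The run has *margin* $\gamma$ if $D=0$ for some $u$. Norms are Euclidean or spectral, and $C$ denotes absolute constants that may change from line to line.

## 2 The Higher-order Perceptron algorithm

> **Parameter:** $c\in(0,1)$, with $\rho_k=c/k$.
> **Start:** $B_0=I$, $v_0=0$.
> **After $k-1$ mistakes:** predict $\mathrm{SGN}(w_{k-1}^\top x_t)$, where $w_{k-1}=B_{k-1}^\top B_{k-1}v_{k-1}$.
> **On the $k$-th mistake:** set $v_k=v_{k-1}+z_k$ and $B_k=B_{k-1}(I-\rho_kz_kz_k^\top)$.

Figure 1: The Euclidean algorithm of [1] with its standard schedule.

Write $A_k=B_k^\top B_k$. The determinant of $B_k$ does not depend on the data:
$$P_k=\det B_k=\prod_{i\le k}(1-c/i)=\frac{k^{-c}}{\Gamma(1-c)}\big(1+O(1/k)\big).\tag{2}$$
The $\pi$ in (1) is $\Gamma(1/2)^2$. We use three descriptions of the state.

1) **Transformed version.** This one comes from [1]. Put $\theta_k=B_kv_k$ and $q_k=\|B_{k-1}z_k\|^2\le1$. Then
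$$\theta_k=\theta_{k-1}+r_kB_{k-1}z_k,\qquad r_k=1-\rho_kv_k^\top z_k\in[1-c,1+c].\tag{3}$$
On a run $\theta_{k-1}^\top B_{k-1}z_k\le0$, so
$$\|\theta_k\|^2\le\sum_{i\le k}r_i^2q_i\le4k.\tag{4}$$
With margin $\gamma$ we also have $\|\theta_k\|\ge P_k\gamma k$. This gives the crude bound quoted in Section 1.

2) **Spectral version.** Let $\lambda_{1,k}\ge\dots\ge\lambda_{n,k}$ be the eigenvalues of $A_k$, which are also those of
$$B_kB_k^\top=B_{k-1}B_{k-1}^\top-\rho_k(2-\rho_k)(B_{k-1}z_k)(B_{k-1}z_k)^\top.\tag{5}$$
Each lies in $(0,1]$ and is nonincreasing in $k$. Put $W_k^2=\prod_{l<n}\lambda_{l,k}$, so that $\|B_k^{-1}\|=W_k/P_k$. For every $j\ge0$,
$$\sum_{i>j}\rho_i(2-\rho_i)W_i^2q_i=\sum_{i>j}W_i^2\sum_{l\le n}(\lambda_{l,i-1}-\lambda_{l,i})\le1+P_j^2.\tag{6}$$
Indeed, $W_{i-1}^2/W_i^2\ge1+\sum_{l<n}(\lambda_{l,i-1}-\lambda_{l,i})$, so the terms with $l<n$ total at most $\sum_i(W_{i-1}^2-W_i^2)\le1$. Those with $l=n$ total at most $W_j^2\lambda_{n,j}=P_j^2$. (A trace refinement of (4) is announced, without details, in footnote 4 of [1].)

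3) **Triangular version.** Fix a unit vector $f$, and let $G_k$ be the compression of $A_k$ to $F=f^\perp$. Let $h_k\in f+F$ be the vector for which $A_kh_k=s_kf$ with $s_k$ a scalar. The Schur complement formula gives $s_k=P_k^2/\det G_k$. Write $v_k=V_kh_k+p_k$ with $p_k\in F$, and set $\omega_k=s_kV_k$. For $z=\alpha h_k+\zeta$ with $\zeta\in F$,
$$w_k^\top z=\omega_k\alpha+p_k^\top G_k\zeta.\tag{7}$$

## 3 Analysis

Throughout this section $c\le1/2$. We compare $\theta_k$ with the moving target $\xi_k=B_k^{-\top}u$, which satisfies $\xi_k^\top\theta_k=u^\top v_k$. This target can grow only while both $\|\theta_k\|$ and $\|B_k^{-1}\|$ are large, and (6) limits how long that can last. For a run of length $m$, define
$$H_j=\sum_{j<i\le m}\frac{W_i^2q_i}{i},\qquad\Lambda_m=\sum_{k\le m}\frac{k+1}{k^3P_k^2}.$$
By (6), $cH_0\le4/3$.

**Lemma 1** *For every run of length $m$ with hinge loss $D$, and every integer $j\ge0$,*
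$$\max\Big\{\|\xi_m\|,\frac{u^\top v_m}{\sqrt m}\Big\}\le(1+D)^c\exp\Big(C(1+\sqrt j)+c(1-c)\sqrt{H_j\Lambda_m}\Big).$$

*Proof.* By (4) it suffices to bound $\|\xi_m\|$. Put
$$a_k=u^\top z_k,\quad g_k=\rho_k\|B_k^{-1}\|,\quad\eta_k=g_k\|\theta_k\|,\quad Q_k=\sum_{i\le k}W_i^2q_i.$$
Since $g_{k+1}/g_k=(W_{k+1}/W_k)\,k/(k+1-c)$, the numbers $\delta_k=1-g_{k+1}/g_k$ satisfy
$$\frac1{2k+1}\le\delta_k\le\frac{1-c}k+\frac{W_k-W_{k+1}}{W_k}.\tag{8}$$
From (4), the monotonicity of $W_k$, and $1/P_k\le C\sqrt k$, we get
$$\eta_k\le CW_k\le C,\qquad\eta_k\le Cc\sqrt{Q_k/k}.\tag{9}$$
With $a^-=\max\{0,-a\}$, define
$$S_k=\sum_{i\le k}|a_i|,\quad N_k=\sum_{i\le k}a_i^-,\quad Y_0=1+\sum_{i\le m}g_ia_i^-,\quad Y_k=Y_0+\sum_{i\le k}g_i|a_i|.$$
The update gives $\xi_k=\xi_{k-1}+\rho_ka_kB_k^{-\top}z_k$, so $\|\xi_k\|\le Y_k$. Since $g_k$ decreases, both $g_kN_k$ and $\sum_{k<m}\delta_kg_kN_k$ are at most $Y_0$. Moreover $g_i\le\rho_i/P_i=1/P_i-1/P_{i-1}$, $a_i^-\le1$ and $N_m\le D$. Hence
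$$Y_0\le1/P_{\lceil D\rceil}\le C(1+D)^c.$$

We first show that recent examples cannot dominate $Y_k$. Let
$$Z_k=Y_k-g_kS_k=Y_0+\sum_{i\le k}(g_i-g_k)|a_i|,$$
and let $l=\lfloor2k/3\rfloor$. For $l<i\le k$ we have $\|B_i^{-1}B_k\|\le1$ and $\rho_i\|v_k\|\le3/4$. Thus
$$S_k-2N_k=\xi_k^\top\theta_k=\xi_l^\top\theta_k+\sum_{l<i\le k}\rho_ia_iz_i^\top B_i^{-1}B_kv_k\le Y_l\|\theta_k\|+\tfrac34S_k.$$
It follows that $g_kS_k\le4\eta_kY_l+8Y_0\le CY_l$. By (8), $g_k\le\exp(-1/6)g_i$ for $i\le l$, so $Y_l\le CZ_k$. Therefore $Y_k\le CZ_k$.

Next, $S_k-2N_k\le Y_k\|\theta_k\|$ gives
$$g_kS_k\le\eta_kY_k+2g_kN_k.$$
In particular $Y_k\le(1+C\eta_k)Z_k+2g_kN_k$. Substituting this back yields
$$g_kS_k\le(\eta_k+C\eta_k^2)Z_k+Cg_kN_k.$$
Now $Z_1=Y_0$ and $Z_{k+1}-Z_k=\delta_kg_kS_k$. Using (8) and (9),
$$\ln\frac{Y_m}{Y_0}\le C+\sum_{k<m}\delta_k(\eta_k+C\eta_k^2)\le C+(1-c)\sum_{k\le m}\frac{\eta_k}k.\tag{10}$$
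Here the terms containing $W_k-W_{k+1}$ telescope, and $\sum_k\eta_k^2/k\le Cc^2H_0\le C$.

It remains to bound the last sum in (10) without losing a constant factor. Since $|r_i-1|\le\min\{1/2,\eta_i\}$, we have $r_i^2\le1+3\eta_i$. With $R_k=\sum_{i\le k}W_i^2q_i/\sqrt i$, inequalities (4) and (9) give $W_k^2\|\theta_k\|^2\le Q_k+C\sqrt{Q_k}R_k$. Hence
$$W_k\|\theta_k\|\le\sqrt{Q_k'}+\sqrt j+CR_k,\qquad Q_k'=\sum_{j<i\le k}W_i^2q_i.$$
Multiplying by $c/(k^2P_k)\le Cck^{-3/2}$ turns the left side into $\eta_k/k$. On summing over $k$, the last two terms contribute at most $C\sqrt j+CcH_0$. By Cauchy–Schwarz, the first contributes at most
$$c\sqrt{\Lambda_m}\Big(\sum_{k\le m}\frac{Q_k'}{k(k+1)}\Big)^{1/2}\le c\sqrt{\Lambda_mH_j}.$$
Inserting these bounds in (10) proves the lemma. $\square$

**Theorem 1** *Let $0<c<1/2$. On any finite sequence in any dimension, for any unit $u$ and any $\gamma>0$, the number $m$ of mistakes satisfies*
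$$m\le\frac D\gamma+\frac{\Psi^2}{\gamma^2}+\frac\Psi\gamma\sqrt{\frac D\gamma},\qquad\Psi=(1+D)^c\exp\Big(\frac C{\sqrt{1-2c}}\Big).$$

*Proof.* By (2), $\Lambda_m\le C/(1-2c)$. Lemma 1 with $j=0$ gives $\gamma m-D\le u^\top v_m\le\Psi\sqrt m$. Now solve for $m$. $\square$

**Theorem 2** *For each $3\le n\le\infty$, as $\gamma\to0$,*
$$M_n(1/2,\gamma)\le\gamma^{-2}\exp\big((1+o(1))\sqrt{(\pi\kappa_n/2)\ln(1/\gamma)}\big).$$

*Proof.* Take a run of length $m$ with margin $\gamma$. By (2), $\Lambda_k=\pi\ln k+O(1)$. Lemma 1 with $j=0$, applied to each prefix, gives
$$\ln m\le(2+o(1))\ln(1/\gamma),\qquad\|\xi_k\|\le Ck^{1/6},\qquad u^\top v_k\le Ck^{2/3}.\tag{11}$$
We claim that $H_j\le\kappa_n+\epsilon_j$, where $\epsilon_j\to0$ and $\epsilon_j$ does not depend on the run. For $n=\infty$ this follows from (6), since $\rho_i(2-\rho_i)\sim1/i$.

For finite $n$ and $j<m$, let $A_i'$ be the compression of $A_i$ to $u^\perp$. Its $n-1$ eigenvalues lie in $(0,1]$, and $\det A_j'=P_j^2\|\xi_j\|^2\le Cj^{-2/3}$. So $\operatorname{tr}A_j'\le n-2+o(1)$ as $j\to\infty$.

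For $i\ge j$, summation by parts and (11) give
$$\big|\|B_iu\|^2-\|B_ju\|^2\big|\le2\sum_{j<l\le i}\rho_la_l\le C_1j^{-1/3}$$
with $C_1$ absolute. Put $T_i=\operatorname{tr}A_i-\|B_ju\|^2+C_1j^{-1/3}$. Then $T_i\ge\operatorname{tr}A_i'$ and $T_j\le n-2+o(1)$.

By Cauchy interlacing and $\lambda_{1,i}\le1$, the number $W_i^2$ is at most the product of the $n-2$ largest eigenvalues of $A_i'$. The AM–GM inequality then gives $W_i^2\le(T_i/(n-2))^{n-2}$. By (5),
$$\sum_{i>j}\rho_i(2-\rho_i)W_i^2q_i=\sum_{i>j}W_i^2(T_{i-1}-T_i)\le\int_0^{T_j}\Big(\frac T{n-2}\Big)^{n-2}dT\le\kappa_n+o(1).$$
This proves the claim. Lemma 1 now yields
$$\ln(\gamma^2m)\le C(1+\sqrt j)+\tfrac12\sqrt{(\kappa_n+\epsilon_j)(\pi\ln m+C)}.$$
Use (11), let $\gamma\to0$, and then let $j\to\infty$. $\square$

## 4 Adversarial sequences

Formula (7) explains the threshold. If $B_k$ shrinks mainly along $f$, then $s_k$ has order $k^{-2c}$. The mistakes accumulated along $f$ then contribute only $\omega_k=O(k^{1-2c})$ to a prediction. When $c>1/2$, a small sideways oscillation can outweigh them.

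We use the triangular version with an orthonormal basis $f,u,e_1,\dots,e_d$, where $d=n-2$, and put $\phi_k=u^\top h_k$. The auxiliary symbols of Section 3 are no longer needed, and some letters are reused.

Fix $R$. Call state $k$ *regular* if
$$\|h_k-f\|\le(1-c)/2,\qquad\|G_k^{-1}\|\le R,\qquad kP_k^2\le1.$$
A regular state has $s_k=O(1/k)$. Implied constants may depend on $n$, $R$ and $c$, uniformly for $c$ in compact subsets of $(0,1)$.

**Steering the state.** In the next lemma, unindexed symbols refer to state $k-1$.

**Lemma 2** *Let that state be regular and $k$ large. Let $z_k=\alpha h+\zeta$ be a unit vector with $\zeta\in F$ and $\|\zeta\|\le1/2$. Put $\sigma=\operatorname{sgn}\alpha$, $\hat\alpha=h^\top z_k$, $\mu=\rho_kV$ and $\hat r=1-\mu\hat\alpha$. Then $V_k=V+\alpha$, and*
$$\hat\alpha=\sigma\sqrt{1-\|\zeta\|^2}+O(\|h-f\|^2),\qquad\alpha=\hat\alpha+O(\|h-f\|),\tag{12}$$
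$$h_k=h+\rho_k\hat\alpha\zeta+O(k^{-2}),\qquad p_k=p+\hat r\zeta+O(1/k),\tag{13}$$
$$G_k=G-\rho_k(\zeta\zeta^\top G+G\zeta\zeta^\top)+O\big(\|h-f\|\|\zeta\|/k+k^{-2}\big).\tag{14}$$
*For either sign $\sigma$, one can choose such a $z_k$ so that $\hat r\zeta$ is any prescribed vector in $F$ of norm at most $(1-c)/4$.*

*Proof.* For each such $\zeta$, the equation $\|\alpha h+\zeta\|=1$ has one root $\alpha$ of each sign. The corresponding $\hat\alpha$ equals $\sigma(\|h\|^2(1-\|\zeta\|^2)+(h^\top\zeta)^2)^{1/2}$. Since $\|h\|^2=1+\|h-f\|^2$ and $h^\top\zeta=(h-f)^\top\zeta$, this gives (12).

The projections of $Az_k$ and $z_k$ on $F$ are $G\zeta$ and $\zeta+\alpha(h-f)$. Expanding $A_k=(I-\rho_kz_kz_k^\top)A(I-\rho_kz_kz_k^\top)$ gives (14). In particular $\|G_k^{-1}\|\le2R$.

Let $\tilde h=(I-\rho_kz_kz_k^\top)^{-1}h=h+\frac{\rho_k}{1-\rho_k}\hat\alpha z_k$. Then $A_k\tilde h=sf-s\rho_k\alpha z_k$, whose projection on $F$ is $O(k^{-2})$. That projection also equals $G_k(\tilde h-(f^\top\tilde h)h_k)$. So $h_k=\tilde h/(f^\top\tilde h)+O(k^{-2})$, which gives the first half of (13). The second follows from $p_k=p+\zeta-V_k(h_k-h)$ and $|V_k|\le k$.

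Finally, $\hat r\ge1-c\|h\|\ge(1-c)/2$, and $\hat r$ is continuous in $\zeta$. The last assertion follows from the intermediate value theorem along a ray. $\square$

To *follow a path* $p_k^*$ in $F$, starting at the current $p$ and with prescribed signs, we choose $\hat r\zeta=p_k^*-p_{k-1}$ at each step. By (13), errors do not accumulate:
$$p_k=p_k^*+O(1/k),\qquad\hat r\zeta=p_k^*-p_{k-1}^*+O(1/k).\tag{15}$$
We will still have to check that these steps are mistakes.

For $|\mu|\le c$, the odd function $\ell\mapsto\ell(1-\mu\sqrt{1-\ell^2})$ has derivative at least $1-c$ on $[-1/2,1/2]$. Its inverse $L_\mu$ is odd, and is Lipschitz in both $\mu$ and its argument. Suppose a path increment is $\Delta e_i+Uu$, and put $\ell=L_{\sigma\mu}(\Delta)$. Then (12) and (15) give
$$e_i^\top\zeta=\ell+O(E),\qquad\hat\alpha\,e_i^\top\zeta=\sigma\ell\sqrt{1-\ell^2}+O(E),\tag{16}$$
where $E=1/k+|\Delta|(U^2+\|h-f\|^2)$. So two steps with the same sign and opposite $\Delta$ have nearly cancelling effects on $e_i^\top h$. Cancelling drift by reflection in this way is a familiar device in dynamical decoupling [7].

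**A common prefix.** Both constructions begin by shrinking the direction $f$.

**Lemma 3** *Fix a small enough $\beta>0$. Let $K$ be large, with $(K-1)P_{K-1}^2\le1$. There is a run of length $K$, with margin $K^{-7}$ along $u$, such that*
$$\phi_K=\Theta(P_K),\qquad\|h_K-f\|=O(P_K),\qquad V_K=O(1/P_K),$$
$$G_K=I-\tau'uu^\top+O(1/K),\qquad p_K=be_1+b'u.$$
*Here $0\le\tau'\le\beta^4$, $b=\beta+o(1)$ and $|b'|\le2\beta^2$. The constants in this lemma may depend on $\beta$.*

*Proof.* Take $z_1=\sqrt{1-\tau^2}f+\tau u$ with $\tau\in[\beta^2/2,\beta^2]$, and continue with vectors $\pm f$. Put $c'=c(2-c)$. The entries of $A_k$ in the $(f,u)$ plane are
$$A_{ff}=\frac{P_k^2}{P_1^2}(1-c'+c'\tau^2),\quad A_{fu}=-\frac{P_k}{P_1}c'\tau\sqrt{1-\tau^2},\quad A_{uu}=1-c'\tau^2.$$
Thus $f^\top w_k=A_{ff}(V_k-V_k^*)$, where $V_k^*=-\tau A_{fu}/A_{ff}$ is positive, increasing in $k$, and $O(1/P_k)$. Choose $z_{k+1}=-\operatorname{sgn}(V_k-V_k^*)f$.

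For small $\beta$, the derivative of $V_k^*-\sqrt{1-\tau^2}$ in $\tau$ is positive and of order $1/P_k$. So this quantity is within $K^{-2}$ of an integer only on a set of $\tau$ of measure $O(K^{-2})$. Choose $\tau$ outside all these sets for $k\le K$. Since $V_k\in\sqrt{1-\tau^2}+\mathbb Z$, every step after the first has $w_k^\top z_{k+1}\le-\Omega(K^{-4})$.

By induction, $-1\le V_k\le V_k^*+1$. Also $\phi_k=-A_{fu}/A_{uu}=\Theta(P_k)$, and $0\le V_k^*\phi_k\le\tau$ because $A_k$ is positive definite. Hence $p_k=(\tau-V_k\phi_k)u$ has norm at most $\tau+\phi_k$.

On step $K$ use $\pm\sqrt{1-\beta^2}f+\beta e_1$ instead, with the same sign rule. This is still a mistake with slack $\Omega(K^{-4})$, and Lemma 2 gives the stated form of state $K$.

Finally, replace each $z_k$ with $k\ge2$ by $\sqrt{1-K^{-14}}z_k+K^{-7}u$. This changes every $v_k$, $B_k$ and $w_k$ by $O(K^{-5})$, which preserves the mistakes and all the estimates. $\square$

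**Sequence 1: infinitely many mistakes.**

**Theorem 3** *For every $c\in(1/2,1)$ there is an infinite run in $\mathbb R^3$ with positive margin.*

*Proof.* Fix $\beta$ small and then $K$ large. After the prefix of Lemma 3, put $b_k=b(K/k)^{(2c-1)/4}$ and follow, with positive signs, the path
$$p_k^*=b_k\big((-1)^{k-K}e_1+(b'/b)u\big).$$
Its increments are $2(-1)^{k-K}b_ke_1+O(1/k)$. We claim that for all $k\ge K$,
$$\|G_k-I\|\le1/2,\qquad\|h_k-h_K\|\le\phi_K/2.\tag{17}$$
Suppose this holds before step $k$. Those states are then regular with $R=2$.

Summing (14) gives $\|G_k-I\|\le\beta^4+O(1/K)+O(\sum_{i>K}b_i/i)$. The last term is $O(\beta)$, with a constant independent of $\beta$. This proves the first bound in (17).

By (13) and (15), step $i$ moves $u^\top h$ by $O(i^{-2})$. By (16), steps $i$ and $i+1$ together move $e_1^\top h$ by $O(i^{-2}+b_iP_K^2/i)$. An unpaired step moves it by $O(1/K)$. So $\|h_k-h_K\|=O(1/K+P_K^2)$, which is $o(\phi_K)$ because $c<1$. This proves (17).

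Now (7) and (15) give
$$\hat r\,w_{k-1}^\top z_k\le-2b_k^2\big(\tfrac12-|b'|/b\big)+O(k^{1-2c})\le-\tfrac12b_k^2+O(k^{1-2c})<0.$$
The last inequality holds for every $k>K$, since $k^{1-2c}/b_k^2\le K^{1-2c}/b^2$. So every step is a mistake. Its margin is $u^\top z_k=\alpha\phi_{k-1}+O(1/k)\ge\phi_K/4$. The whole run therefore has margin $K^{-7}$. $\square$

**Sequence 2: the critical rate.** At $c=1/2$ we keep $\omega_k$ small by mixing the two signs, with a slight excess $\nu$ of positive ones. The margin will decay like $k^{-1/2+\nu/4}$. The sideways oscillation wears down $G_k$, which lasts until $\nu^2\ln k\approx\pi\kappa_n$.

**Theorem 4** *Fix $3\le n<\infty$ and $0<\varepsilon<1/10$. For all large $m$, and all $c$ with $0\le1-2c\le\varepsilon/\ln m$, there is a run of length $m$ in $\mathbb R^n$ with margin*
$$m^{-1/2}\exp\big((\tfrac14-\varepsilon)\sqrt{\pi\kappa_n\ln m}\big).$$

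*Proof.* Limits are taken as $m\to\infty$, uniformly in $c$. Choose an integer $J$ so that $\nu=1/(2J^2+1)$ satisfies $\nu^2\ln m\to(1-4\varepsilon)\pi\kappa_n$. Then $\ln m=\Theta(J^4)$. Put
$$N_-=J^3,\quad N_+=J^3+J,\quad N=N_-+N_+,\quad K=J^{100},$$
so that $\nu N=J$. By (2), for $K-1\le k\le m$,
$$1-o(1)\le\pi kP_k^2\le\exp(\varepsilon)+o(1).$$
Start with Lemma 3, taking $\beta$ small enough that $\exp(\varepsilon)/(1-\beta^4)<1+2\varepsilon$. From then on we maintain
$$\|h_k-f\|\le J^{-30},\qquad k\phi_k\ge J^{30},\qquad\|G_k^{-1}\|\le1/\varepsilon.\tag{18}$$
After a short initial phase we also maintain
$$|V_k/k-\nu|\le J^{-3}.\tag{19}$$
We assume these bounds up to the current step, and will recover them with room to spare.

Every step below has $\zeta=\ell e_i+O(J^{-30})$ for some $\ell$ and $i$. By (14), it multiplies the diagonal entry of $G$ at $e_i$ by $1-2\rho_k\ell^2$, and the rest of that row and column by $1-\rho_k\ell^2$. Every entry incurs a further error $O(J^{-30}/k)$. These errors sum to $O(J^{-26})$. Hence the off-diagonal entries remain $O(J^{-26})$, and $u^\top Gu\ge1-\beta^4-o(1)$.

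*Initial phase.* Follow $p_k^*=(-1)^{k-K}be_1+b'u$ with positive signs until $V_k\ge\nu k$. Then take one more positive step to $p^*=b'u$. Since $\alpha\ge3/4$, this takes $O(\nu K)$ steps, during which $\omega_k=O(\nu)$.

As in Theorem 3, each step has $\hat r\,w_{k-1}^\top z_k\le-b^2/4+O(\nu)<0$ and margin at least $\phi_K/4$. Pairing steps as there, $h$ moves by $O(J^{-60})$ in total, while $G$ moves by $O(\nu)$. The phase ends with
$$\phi_k=\Theta(K^{-1/2}),\qquad\|h_k-f\|=O(J^{-50}),\qquad V_k=\nu k+O(1).$$

*Definition of a round.* The rest of the run consists of rounds of $2N$ steps, truncated at time $m$. Suppose a round starts in state $k$. Let $e$ be a vector among $e_1,\dots,e_d$ with the largest diagonal entry $g=e^\top G_ke$. Freeze the values
$$\omega=\omega_k,\quad\phi=\phi_k,\quad\mu=cV_k/k=c\nu(1+O(1/J)),\quad a=\omega/g=\Theta(J^{-2}).$$
Let $\sigma_j=-1$ for $1\le j\le N_-$ and $\sigma_j=1$ for $N_-<j\le N$. Define $X_j\ge0$ by $X_0=X_N=0$ and
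$$X_{j-1}^2=X_j^2+2a(\sigma_j-\mu)\qquad(2\le j\le N).\tag{20}$$
Then $X_1^2=2a((1-c)J+O(1))=(1+o(1))aJ$. The squares increase up to index $N_-$ and then decrease to zero. So they are nonnegative and $O(J)$.

Put $\Delta_j=X_j-X_{j-1}$. For $j\ge2$, (20) shows that $\Delta_j^2$ is $\Omega(J^{-5})$ and $O(a/\min\{j,N+1-j\})$. Therefore
$$\sum_{j\le N}\Delta_j^2=X_1^2+O(a\ln J)=(1+o(1))aJ=O(1/J).\tag{21}$$
Define
$$\ell_j=L_{\sigma_j\mu}(\Delta_j),\quad\bar\alpha_j=\sigma_j\sqrt{1-\ell_j^2},\quad\bar r_j=1-\mu\bar\alpha_j,\quad U_j=-\chi_j\bar r_j\bar\alpha_j\phi.$$
Here $\chi_j=1+\nu^2$ on negative steps. On positive steps $\chi_j=\chi$, chosen so that $\sum_jU_j=0$. We have $\ell_j=(1+O(\nu))\Delta_j$ and $\bar r_j\bar\alpha_j=\sigma_j-\mu+O(\Delta_j^2)$. By (21),
$$\chi=\frac{N_-(1+\mu)}{N_+(1-\mu)}\big(1+O(\nu^2)\big)=1-(1+o(1))\nu.\tag{22}$$

The first half of the round has signs $\sigma_j$ and path increments $\Delta_je+U_ju$. The second half has the same signs and increments $-\Delta_je+U_ju$. Each half returns $p^*$ to $b'u$.

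Within a round, $h$, $G$, $V/k$ and $\omega$ vary by $O(N/k)=O(J^{-97})$. Since $u^\top\zeta=O(\phi)$, the relative variation of $\phi$ is also $O(N/k)$. By (12), (15), (16) and (18), step $j$ of either half satisfies
$$e^\top\zeta=\pm\ell_j+O(J^{-60}),\qquad\alpha,\hat\alpha=\bar\alpha_j+O(J^{-30}),\qquad u^\top\zeta=\phi\big(-\chi_j\bar\alpha_j+O(J^{-30})\big).\tag{23}$$

*Every step is a mistake.* By (7), (15) and the bound on off-diagonal entries,
$$\hat r\,w^\top z=\omega\big(\sigma_j-\mu+O(\Delta_j^2)\big)+gX_{j-1}\Delta_j+O(J^{-26}).$$
For $j=1$ this equals $-(1+o(1))\omega<0$. For $j\ge2$, (20) gives $gX_{j-1}\Delta_j=-\omega(\sigma_j-\mu)-g\Delta_j^2/2$. The expression is then $-(g/2-o(1))\Delta_j^2<0$.

*Every step has a margin.* By (22) and (23),
$$u^\top z=\phi\big(\bar\alpha_j(1-\chi_j)+O(J^{-30})\big)\ge\nu^2\phi/2.\tag{24}$$

*The bounds (18) and (19) persist.* Let $\delta=\ln(1+2N/k)$. These numbers sum to at most $\ln m$ over the completed rounds.

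By (21) and (23), a round increases $V$ by $2\nu N+O(1/J)$. So $V_k/k=\nu+O(J^{-4})$, which recovers (19).

By (21) and (22), $\sum_j\chi_j\bar\alpha_j^2=N(1-(1+o(1))\nu/2)$. So (13) and (23) show that a round changes $\ln\phi$ by
$$\big(-c+(1+o(1))\nu/4\big)\,\delta.\tag{25}$$
From round to round, then, $\phi$ decreases and $k\phi$ increases. In particular $k\phi_k=\Omega(J^{50})$.

By (16), the two halves cancel in their effect on $e^\top h$. A round therefore changes each $e_i^\top h$ by $O(J^{-60}\delta)$, and all rounds together change it by $O(J^{-56})$. Thus $\|h_k-f\|=O(J^{-50})$.

By (14) and (21), a round lowers $g$ by
$$(1+o(1))\frac{4cg}{k}\sum_j\ell_j^2=(1+o(1))\,\omega\nu\delta.$$
We always lower the largest of the $d$ diagonal entries at $e_1,\dots,e_d$, so they stay within $o(1)$ of their mean $\bar g$. Consequently
$$\omega=(1+o(1))\frac{\nu kP_k^2}{(u^\top Gu)\,\bar g^{\,d}}.$$
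As $\kappa_n=d/(d+1)$, a round lowers $\bar g^{\,d+1}$ by at most $(1+2\varepsilon)\nu^2\delta/(\pi\kappa_n)$. The total decrease is at most $(1+2\varepsilon)(1-4\varepsilon)+o(1)$, from an initial value $1-o(1)$. So $\bar g\ge\bar g^{\,d+1}\ge2\varepsilon$. This recovers the last bound in (18) and closes the induction.

Finally, summing (25), and using $c\le1/2$ and $\ln K=o(\ln m)$, we find that in every round
$$\phi\ge m^{-1/2}\exp\big((1-o(1))\tfrac\nu4\ln m\big).$$
Here $\nu\ln m=(1+o(1))\sqrt{(1-4\varepsilon)\pi\kappa_n\ln m}$, and $\sqrt{1-4\varepsilon}>1-4\varepsilon$. This slack absorbs the factor $\nu^2/2=\Theta(1/\ln m)$ in (24). The steps before the rounds have margin at least $K^{-7}$, which exceeds the stated margin for large $m$. $\square$

**Results and conclusions.** Theorems 1 and 3 give the first and third lines of (1). For the second, apply Theorem 4 with $c=1/2$ and
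$$m=\Big\lfloor\gamma^{-2}\exp\big((1-4\varepsilon)\sqrt{(\pi\kappa_n/2)\ln(1/\gamma)}\big)\Big\rfloor.$$
For small $\gamma$ we have $\ln m\ge2\ln(1/\gamma)$, so the run has margin at least $\gamma$. Letting $\varepsilon\to0$ matches Theorem 2, and letting $n\to\infty$ covers $M_\infty$.

Taking instead $m=\lfloor\exp(\varepsilon/(1-2c))\rfloor$ in Theorem 4 and comparing with Theorem 1 gives, for every $3\le n\le\infty$,
$$\sup_{\gamma>0}\gamma^2M_n(c,\gamma)=\exp\big(\Theta(1/\sqrt{1-2c})\big)\qquad(c\uparrow1/2).$$

These results are consistent with Theorem 1 of [1], but they show that its transformation can destroy the margin. By (3) and (4), the first $m$ transformed examples of any run have margin at most $2/((1-c)\sqrt m)$. In Theorem 3 this tends to zero while the original margin stays fixed. Of the values tested in [1], $c=0.2$ and $0.4$ retain the Perceptron's order of convergence, whereas $c=0.6$ and $0.8$ do not guarantee convergence at all.

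Our lower bounds use adversarial sequences with small margins. They do not settle what happens on i.i.d. data or when cycling through a finite training set. We also leave open the plane for $c\ge1/2$, and the $p$-norm version of the algorithm.
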